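# A Short Proof of the Causal Influence Estimation Rate over Social Learning Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the estimation of causal influences from the beliefs that agents share over a social graph. Kayaalp and Sayed (2026) state that their graph causality learning algorithm has expected error $O(1/\sqrt M)$ after $M$ samples, provided that the forgetting factor and the error in the combination weights are small. We give a short, self-contained proof. It replaces their matrix perturbation expansions by one smoothness argument, which covers non-Bayesian and adaptive learning both before and after an intervention. The resulting bound tolerates larger weight errors and is uniform in the forgetting factor and the intervention strength. A two-agent example shows that our smallness conditions have the right order.

## 1 Introduction

Measuring how much one agent affects another is a basic task in the study of social networks. Kayaalp and Sayed (2026) define the influence $C_{m\to k}$ as the change in the long-run belief of agent $k$ when the belief of agent $m$ is held fixed. Their graph causality learning (GCL) algorithm estimates this quantity from $M+1$ rounds of shared beliefs, without performing the intervention. Its guarantee, Theorem 3 of that work, is

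$$\mathbb E\,\big|C_{m\to k}-\widehat{\boldsymbol C}_{m\to k}\big|=O(1/\sqrt M) \tag{1}$$

for non-Bayesian social learning (NBSL) and adaptive social learning (ASL), whatever the intervention strength.

The hypotheses are specified in their Appendix E. The log-likelihood ratios have a finite covariance. The combination matrix is known up to an error $o(\max\{M^{-3/2},\delta M^{-1/2}\})$. The forgetting factor $\delta$ is small enough that the probability of misidentifying the true state can be neglected as $M$ grows. This paper proves (1) by a shorter route and under weaker conditions.

### 1.1 Contributions

- Theorem 1 in Sec. 5 implies (1) and allows a matrix error of $O(M^{-1/2})$. Its entire proof is Appendix A. The only outside result used, beyond elementary calculus and probability, is the Perron–Frobenius theorem. The causal effect formulas are rederived in Sec. 4.
- Theorem 2 bounds the misidentification probability, which the original proof assumes to be negligible. It makes the condition on $\delta$ explicit.
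- Sec. 5.1 shows that the orders in both conditions cannot be improved. In particular, (1) can fail for every *fixed* $\delta>0$, so "small" must be understood relative to $M$. Remark 1 removes this restriction by changing one step of the algorithm.

Only the first item is needed to recover the original theorem.

### 1.2 Challenges for bounding the estimation error

**Growing log-beliefs.** The matrix error multiplies log-belief ratios of size $\min\{M,1/\delta\}$. The original proof bounds this growth, along with a cross-correlation term, and takes the matrix error small enough to compensate. However, the growth is along the all-ones vector, which the matrix error annihilates. Neither estimate is needed.

**Perturbed inverses.** The original proof expands three perturbed matrix expressions and carries the remainders through the causal effect formula. We use only that the causal effect is bounded, and smooth near the true parameters.

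**Small forgetting factors.** The last estimate in the original proof contains the norm of $(I-(1-\delta)A^{\mathsf T})^{-1}-I$, where $A$ is the combination matrix. This norm equals $(1-\delta)/\delta$ and diverges as $\delta\to0$. In our proof, $1/\delta$ and the intervention strength enter only as the parameter $t$ in $e^{-tw}$. The slope of this function in $w>0$ is at most $1/w$ in magnitude, however large $t$ is.

## 2 Related Work

**Causal influence.** The influence measure, its closed forms, the GCL algorithm and the rate (1) are due to Kayaalp and Sayed (2026), whose proof is the only earlier one we know. We keep its overall plan of bounding the parameter error and then transferring it to the causal effect. Kayaalp et al. (2024) extend the closed forms to federated inference.

**Social learning.** Bordignon et al. (2021) introduced ASL. They observed that its error probability does not vanish over time. For spatially independent data, they showed that the steady-state value decays exponentially in $1/\delta$. Theorem 2 is a finite-time bound of this type, proved with Hellinger distances as in Nedić et al. (2017). The informativeness estimator comes from Shumovskaia et al. (2023), and Shumovskaia et al. (2024) use it to identify hypotheses, as we do in Remark 1.

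**Smooth functionals and Markov chains.** Combining boundedness with local smoothness is the classical delta method for moments (Cramér, 1946, Sec. 27.7). Splitting a discounted resolvent into a rank-one pole and a regular part goes back at least to Blackwell (1962). The fact that a difference of transition matrices annihilates constants underlies Markov chain perturbation theory (Schweitzer, 1968). We borrow these ideas and prove what we need from them.

**Notation.** Boldface marks random quantities, $\mathbb 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum absolute row sum. We fix any $\delta_0<1$, take $\delta\in[0,\delta_0]$, and write $\gamma\triangleq1-\delta$. We use the conventions $1/0=\infty$ and $e^{-\infty}=0$. The constant $c$ may change from line to line. It never depends on $M$, $\delta$, the intervention, or the estimated combination matrix.

## 3 Social Learning

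### 3.1 Problem setting

There are $K$ agents and a set $\Theta$ of $H$ hypotheses containing the true state $\theta^\circ$. At time $i\ge1$, agent $k$ observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. The observations are i.i.d. over time and may be dependent across agents. Define the $K\times H$ matrices

$$[\boldsymbol X_i]_{k\theta}\triangleq\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta^\circ)}{L_k(\boldsymbol\xi_{k,i}|\theta)},\qquad D\triangleq\mathbb E\boldsymbol X_i .$$

The column $d(\theta)$ of $D$ lists the agents' KL divergences, or *informativeness*, and $d(\theta^\circ)=0$. As in the original setting, the entries of $\boldsymbol X_i$ have finite variance and the true state is globally identifiable: $d(\theta)\neq0$ for $\theta\ne\theta^\circ$.

### 3.2 Network topology

The combination matrix $A=[a_{\ell k}]$ is nonnegative, left-stochastic ($A^{\mathsf T}\mathbb 1=\mathbb 1$), irreducible and aperiodic. By the Perron–Frobenius theorem, there is a positive vector $v$ with $Av=v$ and $v^{\mathsf T}\mathbb 1=1$, and the matrix $Q\triangleq A^{\mathsf T}-\mathbb 1v^{\mathsf T}$ has spectral radius less than one. Since $Q\mathbb 1=0$ and $v^{\mathsf T}Q=0$, we have

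$$(A^{\mathsf T})^j=\mathbb 1v^{\mathsf T}+Q^j\quad(j\ge1),\qquad q\triangleq\sum_{j\ge0}\|Q^j\|<\infty. \tag{2}$$

### 3.3 Non-Bayesian and adaptive social learning

Given $\beta>0$, the shared beliefs $\boldsymbol\psi_{k,i}$ and the private beliefs $\boldsymbol\mu_{k,i}$ follow

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k^\beta(\boldsymbol\xi_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{\gamma}(\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_\ell\boldsymbol\psi_{\ell,i}^{a_{\ell k}}(\theta).$$

NBSL is the case $\delta=0,\ \beta=1$, and ASL is the case $\delta>0$. Let

$$[\boldsymbol\Lambda_i]_{k\theta}\triangleq\log\frac{\boldsymbol\psi_{k,i}(\theta^\circ)}{\boldsymbol\psi_{k,i}(\theta)}.$$

The initial beliefs are positive and have a fixed law with $\mathbb E\|\boldsymbol\Lambda_0\|<\infty$. Taking logarithms gives

$$\boldsymbol\Lambda_i=\gamma A^{\mathsf T}\boldsymbol\Lambda_{i-1}+\beta\boldsymbol X_i=(\gamma A^{\mathsf T})^i\boldsymbol\Lambda_0+\beta\sum_{j=0}^{i-1}(\gamma A^{\mathsf T})^j\boldsymbol X_{i-j}. \tag{3}$$

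The private log-belief ratios $\boldsymbol\lambda_i(\theta)$ are the columns of $A^{\mathsf T}\boldsymbol\Lambda_i$.

## 4 Causal Effects in Social Learning

Let $\lambda_\infty(\theta)\triangleq\lim_i\mathbb E\boldsymbol\lambda_i(\theta)$, and define the long-run belief by $\mu_{k,\infty}(\theta)\propto e^{-\lambda_{k,\infty}(\theta)}$. An intervention makes agent $m$ hold and transmit a fixed belief $\mu_m$ at all times. With tildes marking post-intervention quantities, the causal effect is

$$C_{m\to k}\triangleq\mu_{k,\infty}(\theta^\circ)-\widetilde\mu_{k,\infty}(\theta^\circ). \tag{4}$$

We take $k\ne m$. For $k=m$, the second term is the known number $\mu_m(\theta^\circ)$, and only our analysis of the first term is needed.

**Before the intervention.** For $\delta>0$, taking expectations in (3) yields

$$\lambda_\infty(\theta)=\beta(I-\gamma A^{\mathsf T})^{-1}A^{\mathsf T}d(\theta). \tag{5}$$

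For $\delta=0$, relations (2) and (3) give $\mathbb E\boldsymbol\lambda_i(\theta)=i\beta\,(v^{\mathsf T}d(\theta))\mathbb 1+O(1)$. This tends to $+\infty$ for $\theta\ne\theta^\circ$, so the first term of (4) is the constant $1$.

**After the intervention.** Let $R$ be $A$ without row and column $m$. Let $r\triangleq(a_{m\ell})_{\ell\ne m}$, and let the subscript $-m$ delete entry $m$ of a vector. Then

$$\mathbb E\widetilde{\boldsymbol\lambda}_{-m,i}(\theta)=\gamma R^{\mathsf T}\,\mathbb E\widetilde{\boldsymbol\lambda}_{-m,i-1}(\theta)+\beta R^{\mathsf T}d_{-m}(\theta)+r\log\frac{\mu_m(\theta^\circ)}{\mu_m(\theta)}.$$

The finite irreducible Markov chain with transition matrix $A^{\mathsf T}$ hits $m$ almost surely. The row sums of $(R^{\mathsf T})^j$ are its probabilities of avoiding $m$ for $j$ steps, so $R^j\to0$. The recursion therefore converges to its fixed point, which gives

$$\boxed{\ \widetilde\mu_{k,\infty}(\theta)\propto\mu_m(\theta)^{\alpha_k}\,e^{-\beta u_k(\theta)}\ } \tag{6}$$

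where

$$\alpha\triangleq(I-\gamma R^{\mathsf T})^{-1}r,\qquad u(\theta)\triangleq(I-\gamma R^{\mathsf T})^{-1}R^{\mathsf T}d_{-m}(\theta).$$

Here $\alpha_k=\sum_{j\ge0}\gamma^j[(R^{\mathsf T})^jr]_k>0$, because $[(R^{\mathsf T})^jr]_k$ is the probability that the chain started at $k$ first hits $m$ at step $j+1$. Hence (6) extends continuously to beliefs $\mu_m$ with zero entries, which we also allow.

We write $C_{m\to k}=F(A,D)$ for the function given by (4)–(6), with first term $1$ when $\delta=0$. These formulas define $F(A',D')\in[-1,1]$ whenever $A'$ is irreducible and left-stochastic and $D'$ is a real matrix whose $\theta^\circ$ column is zero. We call such pairs *admissible*.

## 5 Causal Discovery from Observational Data

GCL receives the shared beliefs at times $0,\dots,M$. It also uses an irreducible left-stochastic estimate $\widehat A$ of $A$, formed from the graph. It then proceeds as follows.

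1. Choose $\widehat{\boldsymbol\theta}^\circ\in\arg\max_\theta\sum_k\boldsymbol\psi_{k,M}(\theta)$, and use it in place of $\theta^\circ$ in the next two steps.
2. Estimate the informativeness by
$$\widehat{\boldsymbol D}=\frac1{\beta M}\sum_{i=1}^M\big(\boldsymbol\Lambda_i-\gamma\widehat A^{\mathsf T}\boldsymbol\Lambda_{i-1}\big). \tag{7}$$
3. Output $\widehat{\boldsymbol C}_{m\to k}=F(\widehat A,\widehat{\boldsymbol D})$.

Set $E\triangleq\widehat A-A$, $\ \varepsilon\triangleq\|E^{\mathsf T}\|$, and $p_M\triangleq\mathbb P(\widehat{\boldsymbol\theta}^\circ\ne\theta^\circ)$.

**Theorem 1 (Causal influence estimation).** *For all $M\ge1$, all $\delta\in[0,\delta_0]$, all estimates $\widehat A$ and all interventions $\mu_m$,*

$$\boxed{\ \mathbb E\,\big|C_{m\to k}-\widehat{\boldsymbol C}_{m\to k}\big|\le c\Big(\frac1{\sqrt M}+\varepsilon\Big)+2p_M\ } \tag{8}$$

*In particular, (1) holds for both NBSL and ASL whenever $\varepsilon$ and $p_M$ are $O(M^{-1/2})$.*

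**Proof.** See Appendix A. ∎

Since $\max\{M^{-3/2},\delta M^{-1/2}\}\le M^{-1/2}$, this contains Theorem 3 of Kayaalp and Sayed (2026). The next result identifies forgetting factors that meet the condition on $p_M$.

**Theorem 2 (State estimation).** *There is a $\kappa>0$, depending only on $A$ and the likelihoods, such that*

$$p_M\le c\,\big(M^{-1}+e^{-\kappa/\delta}\big).$$

**Proof.** See Appendix B. ∎

**Corollary 1 (Explicit conditions).** *If $\varepsilon=O(M^{-1/2})$ and $0\le\delta\le2\kappa/\log M$, then (1) holds uniformly in $\mu_m$.*

**Proof.** Here $e^{-\kappa/\delta}\le M^{-1/2}$. Insert Theorem 2 into (8). ∎

**Remark 1 (Fixed forgetting factors).** The condition on $\delta$ comes only from step 1 of GCL. Suppose instead that we compute (7) with an arbitrary reference hypothesis, and let $\widehat{\boldsymbol\theta}^\circ$ index the column with the smallest sum. Changing the reference shifts every column by the same vector, so we may analyze this rule with reference $\theta^\circ$. An error then forces

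$$\|\widehat{\boldsymbol D}-D\|\ge\min_{\theta\ne\theta^\circ}\mathbb 1^{\mathsf T}d(\theta)/K>0.$$

Markov's inequality and (10) below give $p_M\le c(M^{-1/2}+\varepsilon)$. Appendix A applies to any state estimate. The modified algorithm therefore has expected error at most $c(M^{-1/2}+\varepsilon)$ for every $\delta\in[0,\delta_0]$. ∎

### 5.1 Special case

Take $K=H=2$, $A=\frac12\mathbb 1\mathbb 1^{\mathsf T}$, $\beta=1$ and $(m,k)=(1,2)$. Let the initial beliefs and $\mu_1$ be uniform. Both agents see the same observation, which is $\mathcal N(0,1)$ under $\theta^\circ$ and $\mathcal N(1,1)$ under the other hypothesis. Their common log-likelihood ratio is $\mathcal N(\frac12,1)$, and we denote its sample mean by $\bar{\boldsymbol x}$.

Write $\sigma(s)\triangleq1/(1+e^{-s})$. Let $\widehat{\boldsymbol C}^\circ$ be the output of GCL when it is given the true state.

**Forgetting factor.** Let $\widehat A=A$ and $0<\delta\le\frac12$. By (5) and (6),

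$$C_{1\to2}=\sigma\Big(\frac1{2\delta}\Big)-\sigma\Big(\frac1{2(1+\delta)}\Big)\ge c_0\triangleq\sigma(1)-\sigma(\tfrac12)>0.$$

Choosing the wrong state reverses the sign of every log-ratio, so the output becomes $-\widehat{\boldsymbol C}^\circ$. By (11) below, the expected error is then at least $2c_0p_M-cM^{-1/2}$.

With $n\triangleq\sum_{j<M}\gamma^j\le1/\delta$, the common log-belief ratio at time $M$ is Gaussian with mean $n/2$ and variance $n(1+\gamma^M)/(1+\gamma)\ge n/2$. Hence

$$p_M\ge\Phi\big(-1/\sqrt{2\delta}\big),$$

where $\Phi$ is the standard normal distribution function. Thus the error does not vanish for fixed $\delta$, and the rate (1) forces $\delta=O(1/\log M)$.

**Matrix error.** Let $\delta=0$, and change the second column of $\widehat A$ to $\frac12(1-\varepsilon,\,1+\varepsilon)^{\mathsf T}$, with $\varepsilon\le\frac12$. The two rows of $\boldsymbol\Lambda_i$ agree, so (7) returns $\bar{\boldsymbol x}$. Therefore

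$$\widehat{\boldsymbol C}^\circ=1-\sigma\Big(\frac{1+\varepsilon}{1-\varepsilon}\,\bar{\boldsymbol x}\Big),\qquad C_{1\to2}=1-\sigma(\tfrac12).$$

Since $\mathbb E|\bar{\boldsymbol x}-\frac12|\le M^{-1/2}$ and $p_M\le c/M$, the expected error is at least $\sigma'(\frac32)\,\varepsilon-cM^{-1/2}$. The rate (1) therefore forces $\varepsilon=O(M^{-1/2})$.

## 6 Conclusion

The accuracy of GCL follows from two facts. Errors in the combination weights act only on the disagreement between agents, which is bounded in mean. The causal effect is Lipschitz at the true parameters, uniformly in the forgetting factor and the intervention. Our constant comes from a compactness argument, and we leave open its explicit dependence on the size and topology of the network.

## Appendix A. Proof of Theorem 1

Let $\widehat{\boldsymbol D}^\circ$ be the estimate (7) computed with the true state, and let $\widehat{\boldsymbol C}^\circ\triangleq F(\widehat A,\widehat{\boldsymbol D}^\circ)$.

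**Step 1: informativeness.** By (3) and (7),

$$\widehat{\boldsymbol D}^\circ-D=\frac1M\sum_{i=1}^M(\boldsymbol X_i-D)-\frac{\gamma}{\beta M}\sum_{i=0}^{M-1}E^{\mathsf T}\boldsymbol\Lambda_i. \tag{9}$$

The first term is a centered i.i.d. average with finite variance, so its expected norm is at most $c/\sqrt M$.

For the second term, note that $E^{\mathsf T}\mathbb 1=0$, because $A$ and $\widehat A$ are both left-stochastic. By (2), $E^{\mathsf T}(A^{\mathsf T})^j=E^{\mathsf T}Q^j$ for all $j\ge0$. Inserting (3) into (9) therefore gives

$$\mathbb E\|\widehat{\boldsymbol D}^\circ-D\|\le\frac c{\sqrt M}+\varepsilon q\Big(\frac{\mathbb E\|\boldsymbol\Lambda_0\|}{\beta M}+\mathbb E\|\boldsymbol X_1\|\Big)\le c\Big(\frac1{\sqrt M}+\varepsilon\Big). \tag{10}$$

**Step 2: smoothness.** We show that every admissible pair satisfies

$$|F(A',D')-F(A,D)|\le c\,\eta,\qquad \eta\triangleq\|(A'-A)^{\mathsf T}\|+\|D'-D\|.$$

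Since $|F|\le1$, it suffices to prove this for $\eta\le\eta_0$, with some $\eta_0>0$ independent of $\delta$ and $\mu_m$.

Evaluated at $(A',D')$, each of the two beliefs in (4) is proportional to

$$e^{-\beta y(\theta)-t(\theta)w(\theta)} \tag{$*$}$$

where

- **(i)** $t(\theta)\in[0,\infty]$ does not depend on $(A',D')$, and $\min_\theta t(\theta)=0$;
- **(ii)** $y$ and $w$ are rational functions of $(\gamma,A',D')$ alone, with no poles and with $w>0$ on the segment $S\triangleq[1-\delta_0,1]\times\{(A,D)\}$.

*After the intervention,* this is just (6). Take $y=u_k$, $w=\alpha_k$ and $t(\theta)=\log\big(\max_{\theta'}\mu_m(\theta')/\mu_m(\theta)\big)$.

*Before the intervention,* take $(y,w,t)=(0,1,0)$ at $\theta^\circ$. For $\theta\ne\theta^\circ$, let

$$z\triangleq\big(I-\gamma A'^{\mathsf T}+\gamma\mathbb 1v^{\mathsf T}\big)^{-1}A'^{\mathsf T}d'(\theta),\qquad (y,w,t)\triangleq\big(z_k,\ v^{\mathsf T}z,\ \beta\gamma/\delta\big).$$

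On $S$, the inverted matrix is $I-\gamma Q$, which is nonsingular. Moreover, $v^{\mathsf T}Q=0$ and $Av=v$ give $w=v^{\mathsf T}d(\theta)>0$ there. This verifies (ii). For $\delta>0$, the identity $(I-\gamma A'^{\mathsf T})\mathbb 1=\delta\mathbb 1$ gives

$$(I-\gamma A'^{\mathsf T})\Big(z+\frac\gamma\delta\,w\,\mathbb 1\Big)=A'^{\mathsf T}d'(\theta).$$

So, near $S$, the $k$-th entry of (5) is $\beta y+tw$, as required. For $\delta=0$ we have $t=\infty$, and $(*)$ correctly puts all its mass on $\theta^\circ$.

It remains to bound the variation of $(*)$. By (ii) and the compactness of $S$, there is an $\eta_0>0$ such that $y$ and $w$ are smooth, with $w>0$, on the compact convex set $[1-\delta_0,1]\times\{\eta\le\eta_0\}$. On this set they are bounded and Lipschitz, and $w\ge w_0>0$.

For finite $t$ we have $te^{-tw}\le1/w_0$, while terms with $t=\infty$ vanish identically. Hence the terms $(*)$ are bounded and Lipschitz in $(A',D')$, uniformly in $t$ and $\gamma$. Their sum is bounded away from zero by the term with $t=0$. Both normalized beliefs are therefore uniformly Lipschitz, which proves the claim.

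**Step 3: conclusion.** Steps 1 and 2 give

$$\mathbb E\,\big|C_{m\to k}-\widehat{\boldsymbol C}^\circ\big|\le c\,\big(M^{-1/2}+\varepsilon\big). \tag{11}$$

The estimates $\widehat{\boldsymbol C}_{m\to k}$ and $\widehat{\boldsymbol C}^\circ$ lie in $[-1,1]$ and agree when $\widehat{\boldsymbol\theta}^\circ=\theta^\circ$. Their expected distance is thus at most $2p_M$, and (8) follows. ∎

## Appendix B. Proof of Theorem 2

If $\widehat{\boldsymbol\theta}^\circ\ne\theta^\circ$, then $[\boldsymbol\Lambda_M]_{k\theta}\le0$ for some agent $k$ and some $\theta\neq\theta^\circ$. By a union bound, it suffices to treat one such pair. Let $\boldsymbol x_i$ be column $\theta$ of $\boldsymbol X_i$, and define

$$h_\ell\triangleq1-\mathbb Ee^{-\boldsymbol x_{\ell,i}/2}=\frac12\int\Big(\sqrt{L_\ell(\cdot|\theta^\circ)}-\sqrt{L_\ell(\cdot|\theta)}\Big)^2.$$

Global identifiability gives $b\triangleq v^{\mathsf T}h>0$. Set

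$$n\triangleq\sum_{j=0}^{M-1}\gamma^j,\qquad \boldsymbol s\triangleq\sum_{j=0}^{M-1}\big[(\gamma A^{\mathsf T})^j\boldsymbol x_{M-j}\big]_k .$$

Let $a^{\mathsf T}$ be row $k$ of $(\gamma A^{\mathsf T})^j$. Its entries are nonnegative and sum to at most one, so convexity of the exponential gives

$$\mathbb Ee^{-a^{\mathsf T}\boldsymbol x_i/2}\le1-a^{\mathsf T}h\le e^{-a^{\mathsf T}h}.$$

By independence over time and (2),

$$\mathbb Ee^{-\boldsymbol s/2}\le\exp\Big\{-\sum_{j=0}^{M-1}\big[(\gamma A^{\mathsf T})^jh\big]_k\Big\}\le c\,e^{-bn}.$$

Markov's inequality then yields $\mathbb P(\boldsymbol s\le bn)\le c\,e^{-bn/2}$.

If $\boldsymbol s>bn$ and yet $[\boldsymbol\Lambda_M]_{k\theta}\le0$, then (3) forces $\gamma^M\|\boldsymbol\Lambda_0\|\ge\beta bn\ge\beta bM\gamma^M$. This event has probability at most $\mathbb E\|\boldsymbol\Lambda_0\|/(\beta bM)$.

Finally, $n=M$ when $\delta=0$. For $\delta>0$, the inequality $\gamma^M\le1/(1+M\delta)$ gives $n\ge M/(1+M\delta)$. In both cases $n\ge\frac12\min\{M,1/\delta\}$. Consequently,

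$$\mathbb P\big([\boldsymbol\Lambda_M]_{k\theta}\le0\big)\le c\,\big(M^{-1}+e^{-bM/4}+e^{-b/(4\delta)}\big).$$

Since $e^{-bM/4}\le c/M$, the theorem follows with $\kappa$ equal to the minimum of $b/4$ over $\theta\ne\theta^\circ$. ∎

## References

D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33(2):719–726, 1962.

V. Bordignon, V. Matta, and A. H. Sayed. Adaptive social learning. *IEEE Transactions on Information Theory*, 67(9):6053–6081, 2021.

H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

M. Kayaalp, Y. İnan, V. Koivunen, and A. H. Sayed. Causal influence in federated edge inference. arXiv:2405.01260, 2024.

M. Kayaalp and A. H. Sayed. Causal influences over social learning networks. *Journal of Machine Learning Research*, 27, 2026. arXiv:2307.09575.

A. Nedić, A. Olshevsky, and C. A. Uribe. Distributed learning for cooperative inference. arXiv:1704.02718, 2017.

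P. J. Schweitzer. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 5(2):401–413, 1968.

V. Shumovskaia, M. Kayaalp, M. Cemri, and A. H. Sayed. Discovering influencers in opinion formation over social graphs. *IEEE Open Journal of Signal Processing*, 4:188–207, 2023.

V. Shumovskaia, M. Kayaalp, and A. H. Sayed. Detection of malicious agents in social learning. arXiv:2403.12619, 2024.
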